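# The price of choosing the prox-function in universal gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Universal gradient methods adapt to the Hölder exponent $\nu$ of the gradient, but the user must select the norm and the prox-function. We study the cost of making this selection automatic. Suppose that $K$ setups are given, and that for some unknown $j$ the usual iteration bound in setup $j$ is at most $\bar N_j$. If calls of the prox-functions are counted, then in large dimension the complexity for deterministic methods is $(\sum_j\bar N_j^q)^{1/q}$ with $q=\frac{1+3\nu}{1+\nu}$. This holds for $\bar N_j$ above an absolute constant, up to an absolute factor and an additive term of $K$ times a squared logarithm. Thus $K$ equal candidates cost a factor $K$ for nonsmooth problems and a factor $\sqrt K$ for smooth ones. If only gradients are counted, and common bounds on the parameters are known, the factor drops to $O(1)$ for $\nu=0$ and $\nu=1$. We construct polytopes on which, for every $0<\nu<1$, it remains at least a small positive power of $K$ for all deterministic methods with feasible test points.

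**Keywords** Convex optimization · Universal methods · Lower complexity bounds · Prox-functions · Hölder continuous gradients

**Mathematics Subject Classification** 90C25 · 90C60 · 68Q25

## 1 Introduction

**Motivation** A gradient method works in a *setup*, which consists of a norm and a prox-function. Once the setup is fixed, Nesterov's Universal Fast Gradient Method [11] finds an $\epsilon$-solution of a composite convex problem in $O(\inf_{0\le\nu\le1}N_\nu)$ iterations, where

$$N_\nu=\left(\frac{M_\nu}{\epsilon}\right)^{\frac2{1+3\nu}}D^{\frac{1+\nu}{1+3\nu}}.\tag{1.1}$$

Here $M_\nu$ is the Hölder constant of the gradient on the feasible set, and $D$ is the Bregman distance to a solution. The method needs none of $\nu$, $M_\nu$, $D$. In the Euclidean case the bound is optimal [5,10].

However, both $M_\nu$ and $D$ depend on the setup. In the matrix game experiments of [11], the same method shows complexity about $1/\epsilon$ with the entropy and about $1/\epsilon^2$ with the Euclidean prox-function. So we ask whether universality can be extended to the choice among $K$ given setups. Running them side by side multiplies the cost by $K$. How much of this factor can be removed?

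Several methods combine different geometries. For Lipschitz continuous functions, online model selection [3,4] competes with $K$ norms at a small cost in gradients, but it updates all $K$ candidates in every round. The multipreconditioned conjugate gradient method [2] also applies every preconditioner at every iteration. A diagonal norm for gradient descent is found in [6] by multidimensional backtracking, and adaptation to several norms is the subject of the recent preprint [12]. The lower bounds in [5,9,10] concern one known norm. We know of no earlier lower bound for the present question, and of no method that attains (1.1) for the best setup with a sublinear factor in $K$ for the number of prox-steps.

An iteration of a universal method spends two resources: gradients and calls of the prox-function. The answer depends on which of them is counted.

For calls of the prox-functions, we find the answer up to an absolute factor and an additive term. The complexities of the candidates add up in the $\ell_q$-norm, where

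$$q=q(\nu)=\frac{1+3\nu}{1+\nu}\in[1,2].$$

For equal candidates, this means replacing $D$ by $KD$ in (1.1). The lower bound holds for all deterministic methods, with any prescribed number of gradient evaluations, provided that the dimension is large enough.

If the prox-functions are free, the picture changes. For $\nu\in\{0,1\}$ and known bounds on the parameters, the choice of setup costs only an absolute factor and an additive term. Since $M_\nu\le M_0^{1-\nu}M_1^\nu$, one could expect the same for intermediate $\nu$. This is false: for constrained problems with $0<\nu<1$, the loss is polynomial in $K$. We do not determine its exponent.

Our methods are built on the accelerated level step of Lan [7]. An analysis of this step by counting accepted and rejected trials appears in [9]. Our lower bounds use the resisting oracle of [10] and local smoothing as in [5].

**Contents** In Sect. 2 we state the problem and present a universal method with several prox-functions. In Sect. 3 we prove the matching lower bound. In Sect. 4 we count only gradients and treat the cases without multiplicative loss. In Sect. 5 we construct the example for $0<\nu<1$.

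**Notation** The space $E$ is finite-dimensional. The norm dual to $\|\cdot\|_j$ is $\|\cdot\|_{j,*}$, and $|\cdot|$ is the standard Euclidean norm. By $\nabla f(x)$ we denote the subgradient returned by the oracle. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Universal method with several prox-functions

Consider the problem

$$\tilde f^*=\min_{x\in Q}\big[\tilde f(x)=f(x)+\Psi(x)\big],\tag{2.1}$$

which we assume to be solvable. The set $Q$ is closed and convex. The function $\Psi$ is known, closed, convex and finite on $Q$. The convex function $f$ is given by an oracle returning $f(x)$ and $\nabla f(x)$ for $x\in Q$.

Setup $j\in\{1,\dots,K\}$ consists of a norm $\|\cdot\|_j$ and a continuously differentiable function $d_j$ that is $1$-strongly convex on $Q$ in this norm. Let $c_j$ minimize $d_j$ on $Q$. Put

$$\xi_j(x,y)=d_j(y)-d_j(x)-\langle\nabla d_j(x),y-x\rangle,\qquad M_{j,\nu}=\sup_{x\ne y\in Q}\frac{\|\nabla f(x)-\nabla f(y)\|_{j,*}}{\|x-y\|_j^\nu}.$$

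Let $D_j$ be the minimum of $\xi_j(c_j,\cdot)$ over the optimal set. The value of (1.1) in setup $j$ is denoted by $N_{j,\nu}$. Thus

$$N_{j,\nu}^{\,q}=(M_{j,\nu}/\epsilon)^{\frac2{1+\nu}}D_j.\tag{2.2}$$

Fix $\Delta>0$ and $\tau\in(0,1]$. For $y,z\in Q$, put $x=(1-\tau)y+\tau z$ and

$$U(x,y)=\{u\in Q:\ f(x)+\langle\nabla f(x),u-x\rangle+\Psi(u)\le\tilde f(y)-\Delta\}.$$

If $u\in U(x,y)$ and $y_+=(1-\tau)y+\tau u$, then convexity gives

$$\tilde f(y_+)\le\tilde f(y)-\tau\Delta+\langle\nabla f(y_+)-\nabla f(x),y_+-x\rangle.\tag{2.3}$$

If $\tilde f(y)-\tilde f^*>\Delta$, then $U(x,y)$ contains every solution $x^*$. In this case, for any $w\in Q$, the optimality condition for the *projection* $w_+=\arg\min_{u\in U(x,y)}\xi_j(w,u)$ yields

$$\xi_j(w_+,x^*)\le\xi_j(w,x^*)-\tfrac12\|w_+-w\|_j^2.\tag{2.4}$$

Choose weights $\pi_j>0$ with $\sum_j\pi_j=1$. In the following procedure all setups improve the same point $y$, and a setup is charged only for its failures.

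> **Stage $\mathcal S(y,\Delta,n)$, $n\ge4$** (2.5)
>
> **Initialization.** Set $\tau=4/n$, and $z_j=c_j$, $m_j=0$ for all $j$.
>
> **Repeat** $n$ times:
>
> 1. Choose $j$ minimizing $(m_j+1)/\pi_j$. Set $x=(1-\tau)y+\tau z_j$.
> 2. If $U(x,y)=\emptyset$, return $y$. Otherwise replace $z_j$ by its projection onto $U(x,y)$ in setup $j$, and set $y_+=(1-\tau)y+\tau z_j$.
> 3. If $\tilde f(y_+)\le\tilde f(y)-\frac12\tau\Delta$, set $y=y_+$ (*success*). Otherwise increase $m_j$ by one (*failure*).
>
> **Return** $y$.

Each step needs one projection and two calls of the oracle.

**Lemma 1** *Let $\Delta\ge\epsilon$ and $\tilde f(y)-\tilde f^*\le2\Delta$. Suppose that for some $j$ and $\nu$,*

$$n\ge\max\big\{4/\pi_j,\ 32\,\pi_j^{-1/q}N_{j,\nu}\sqrt{\epsilon/\Delta}\big\}.$$

*Then stage (2.5) returns a point with residual at most $\Delta$.*

*Proof* Assume the contrary. Then the residual exceeds $\Delta$ throughout, so all $n$ steps are performed. There are fewer than $2/\tau=n/2$ successes.

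Suppose that a failed step moves $z_j$ by a distance $r$ in $\|\cdot\|_j$. By (2.3), $M_{j,\nu}(\tau r)^{1+\nu}>\frac12\tau\Delta$. That is,

$$r>\eta:=\big(\Delta/(2M_{j,\nu}\tau^\nu)\big)^{\frac1{1+\nu}}.$$

Hence the final counter satisfies $m_j\le2D_j/\eta^2$ by (2.4). Looking at the last failure of setup $i$, we see that $m_i/\pi_i\le(m_j+1)/\pi_j$. Therefore

$$\frac n2<\sum_im_i\le\frac{m_j+1}{\pi_j}\le\frac{2D_j}{\pi_j\eta^2}+\frac n4.$$

So $n<8D_j/(\pi_j\eta^2)$. Substituting $\tau=4/n$, we get

$$n<2^{\frac{5+7\nu}{1+3\nu}}\,\pi_j^{-1/q}N_{j,\nu}\,(\epsilon/\Delta)^{\frac2{1+3\nu}},$$

which contradicts the choice of $n$. □

The full method starts from any $y=y_0\in Q$:

$$\text{for }p=0,1,\dots,\ \text{ for }i=2^p,2^p-1,\dots,1:\qquad y:=\mathcal S\big(y,\,2^{i-1}\epsilon,\,\lceil4^{p+1}/i^2\rceil\big).\tag{2.6}$$

Its only parameters are $\epsilon$ and $\pi$. Let $I$ be the smallest positive integer with $\tilde f(y_0)-\tilde f^*\le2^I\epsilon$.

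**Theorem 1** *Method (2.6) reaches an $\epsilon$-solution after a number of steps at most*

$$O\Big(\min_j\Big[\inf_{0\le\nu\le1}\pi_j^{-1/q(\nu)}N_{j,\nu}+\pi_j^{-1}I^2\Big]\Big).$$

*Proof* Fix $j$ and $\nu$. Take the first $p$ with

$$4^{p+1}\ge\max\{4I^2/\pi_j,\ 224\,\pi_j^{-1/q}N_{j,\nu}\}.$$

Then $2^p\ge I$. No stage increases $\tilde f(y)$, and $i^22^{-(i-1)/2}\le7$ for all $i\ge1$. So Lemma 1 applies successively to the stages $i=I,\dots,1$ of round $p$. Rounds $0,\dots,p$ contain $O(4^p)$ steps. □

With equal weights, the main term is (1.1) for the best setup, with $KD_j$ in place of $D$.

## 3 Lower bound for the calls of prox-functions

For the lower bound it suffices to take $Q=E$, $\Psi=0$, $y_0=0$, and

$$\|x\|_j^2=\langle B_jx,x\rangle,\qquad d_j(x)=\tfrac12\|x\|_j^2,\qquad B_j\succ0.$$

In a *call of setup $j$*, the method submits any vector $v$ and receives $B_jv$ and $B_j^{-1}v$. One call is enough to compute a norm, a prox-step, or the projection in (2.5). The method has no other access to $B_j$. We make no linear span assumption.

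We need some standard properties of smoothed maxima.

**Lemma 2** *Let $\varphi_i$ be finitely many affine functions with gradients $a_i$, $|a_i|\le\rho$. For $b>0$ define*

$$\Phi_b(z)=\max\Big\{\sum_i\lambda_i\varphi_i(z)-\frac b2\Big|\sum_i\lambda_ia_i\Big|^2:\ \lambda\ge0,\ \sum_i\lambda_i=1\Big\}.$$

*Then $\Phi_b$ is convex, and $\max_i\varphi_i-\frac12b\rho^2\le\Phi_b\le\max_i\varphi_i$. Its gradient is $\zeta=\sum_i\lambda_ia_i$ for any maximizer $\lambda$, and*

$$b\,|\zeta(z')-\zeta(z)|^2\le\langle\zeta(z')-\zeta(z),z'-z\rangle.\tag{3.1}$$

*Pieces with $\varphi_i(z)<\max_k\varphi_k(z)-2b\rho^2$ have $\lambda_i=0$. Deleting them does not change $\Phi_b$ near $z$.*

*Proof* Convexity and the two bounds are immediate. Adding the optimality conditions at $z$ and $z'$ gives (3.1). So the subgradient $\zeta$ is well defined and continuous, and hence it is the gradient. A maximizer is supported on the indices maximizing $\varphi_i(z)-b\langle\zeta,a_i\rangle$, and $|\langle\zeta,a_i\rangle|\le\rho^2$. □

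When the pieces are the coordinates of $z$, we write $\sigma_b=\Phi_b+\frac b2$. This function is nondecreasing and $1$-Lipschitz in the maximum norm, and

$$\max_iz_i\le\sigma_b(z)\le\max_iz_i+\tfrac b2.$$

Here $\langle\zeta,a_i\rangle=\lambda_i\in[0,1]$, so coordinates more than $b$ below the maximum can already be deleted. If only one coordinate remains, $\sigma_b$ equals it.

**Theorem 2** *Consider a deterministic method that makes at most $T$ calls of the setups and at most $T'$ calls of the oracle, and returns $\hat x$. Let $\epsilon>0$ and $\dim E\ge(K+T+1)(T'+1)+T$. Then there exist $B_1,\dots,B_K$ and a convex function $f$ such that*

$$f(\hat x)-f^*\ge2\epsilon,\qquad f(0)-f^*\le6\epsilon,$$

*and, for all $j$ and all $\nu\in[0,1]$,*

$$N_{j,\nu}^{\,q}\le800\,(K+2T)^{q-1}(T_j+1).\tag{3.2}$$

*Here $T_j$ is the number of calls of setup $j$ on this problem. If $T_j=0$, then also $N_{j,\nu}\le288$.*

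*Proof* Put $H=K+2T$, $m=T'+1$ and $\theta=\frac1{2m}$. Multiplying $f$ and $\epsilon$ by the same constant does not change $N_{j,\nu}$, so we may assume $\epsilon=H/2$.

*The problem.* We will choose orthonormal vectors $v_{j,k,r}$, where $1\le j\le K$, $0\le k\le T_j$ and $1\le r\le m$. The $m$ vectors with the same $(j,k)$ form a *group*, and $u_{j,k}$ is their sum. Define

$$\begin{aligned}h_{j,k}(x)&=\sigma_\theta\big((\langle v_{j,k,r},x\rangle-2\theta r)_r\big),\\ \chi_j(x)&=\sigma_1\big((h_{j,k}(x)-2k)_k\big),\\ f(x)&=\sigma_H\Big(\sum_j\chi_j(x),\,-2H\Big).\end{aligned}$$

These functions are convex. For $x=\sum_k\alpha_ku_{j,k}+w$, with $w$ orthogonal to $u_{j,0},\dots,u_{j,T_j}$, put

$$\|x\|_j^2=|\alpha|^2+\Lambda^2|w|^2.$$

The number $\Lambda\ge H$ is specified below and depends only on $K,T,T'$.

*The resisting oracle.* Each setup has a current group, initially the group $k=0$. A *new vector* is a unit vector orthogonal to all previously chosen ones and to everything submitted by the method, including its present request.

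At a call of the oracle, we add one new vector to the current group of every setup. At a call of setup $j$, we complete its current group with new vectors and open the next group. We treat $\hat x$ as a last call of the oracle, and then complete all current groups.

Let us check that no answer depends on later choices. The vectors $B_j^{\pm1}v$ depend only on $v$ and its orthogonal projection onto the span of the $u_{j,k}$, and all later groups are orthogonal to $v$.

At a test point $x$, the vector $v_{j,k,r}$ just added gives the argument $-2\theta r\ge-1$ of $\sigma_\theta$. Later vectors of this group give arguments smaller by at least $2\theta$, so they can be deleted. Moreover, $h_{j,k}(x)-2k\ge-2k-1$, while each later group $k'$ has $h_{j,k'}(x)-2k'<-2k-2$. So later groups can be deleted too.

*Residual and distance.* The last estimate gives $\chi_j(\hat x)\ge-2T_j-1$, and hence $f(\hat x)\ge-H$.

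Everywhere $f\ge-2H$. At $x_j^*=-4H\sum_ku_{j,k}$ we have $\sum_i\chi_i\le-4H+K/2<-3H$, so $f(x_j^*)=-2H$. Thus $f(\hat x)-f^*\ge H=2\epsilon$, and

$$D_j\le8H^2(T_j+1).\tag{3.3}$$

Also $f(0)\le(K+H)/2\le H$, so $f(0)-f^*\le6\epsilon$.

*Smoothness.* Fix $j$ and two points $x,x'$. Write $x'-x=\sum_k\alpha_ku_{j,k}+w$ as above, and put $s=\|x'-x\|_j$. Let $\delta$ denote the increment of a quantity from $x$ to $x'$.

We have $|\delta h_{j,k}|\le|\alpha_k|+|w|$, and $|\delta h_{i,k}|\le|w|$ for $i\ne j$. There are at most $H\le\Lambda$ groups. So the vectors $h_i=(h_{i,k})_k$ satisfy $\sum_i|\delta h_i|\le2s$.

By the chain rule,

$$\nabla f=\mu\sum_{i,k}\lambda_{i,k}\nabla h_{i,k},$$

where $\mu\in[0,1]$, each $\lambda_i=(\lambda_{i,k})_k$ belongs to a simplex, and $\nabla h_{i,k}$ is a convex combination of its group. Hence $\langle\nabla f,u_{j,k}\rangle=\mu\lambda_{j,k}$, and

$$\|\delta\nabla f\|_{j,*}\le|\delta(\mu\lambda_j)|+\Lambda^{-1}|\delta\nabla f|.$$

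By (3.1), $|\delta\mu|\le2s/H$ and $|\delta\lambda_j|\le2s$.

In the norm $|\cdot|$, the gradient $\nabla f$ is bounded and Lipschitz continuous, with constants depending only on $K,T,T'$. Also $|x'-x|\le\sqrt m\,s$. So we can fix $\Lambda$ in advance such that $\Lambda^{-1}|\delta\nabla f|\le\min\{1,s/H\}$. Then

$$\|\delta\nabla f\|_{j,*}\le\min\{3,5s\},$$

and $M_{j,\nu}\le5$ for all $\nu$. With (2.2) and (3.3), this proves (3.2).

If $T_j=0$, then $\lambda_j\equiv1$, and the estimate improves to $3\min\{1,s/H\}$. Thus $M_{j,\nu}\le3H^{-\nu}$ and $N_{j,\nu}^{\,q}\le36\cdot8=288$. □

**Corollary 1** *Fix $\nu\in[0,1]$ and numbers $\bar N_1,\dots,\bar N_K\ge288$. Consider the class of problems with $N_{j,\nu}\le\bar N_j$ for at least one $j$. Suppose that a deterministic method solves all of them, in all dimensions, to accuracy $\epsilon$ with at most $T$ calls of the setups and a bounded number of calls of the oracle. Then*

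$$T\ge\max\Big\{K,\ \frac{\|\bar N\|_q}{2400}\Big\},\qquad\|\bar N\|_q=\Big(\sum_j\bar N_j^{\,q}\Big)^{1/q}.$$

*Conversely, method (2.6) with suitable weights needs $O(\|\bar N\|_q+KI^2)$ steps.*

*Proof* The method fails on the problem of Theorem 2, so this problem has $N_{j,\nu}>\bar N_j$ for every $j$. Hence every setup was called, and $T\ge K$. Summing (3.2) gives $\|\bar N\|_q^q\le800(3T)^q$. For the converse, apply Theorem 1 with $\pi_j=\frac12\big(\bar N_j^{\,q}/\|\bar N\|_q^q+1/K\big)$. □

The hard problems have $I\le3$. On this subclass the two bounds agree up to an absolute factor, including the additive term.

## 4 Complexity with free prox-functions

From now on the setups are known completely, and we count only calls of the oracle. The method also knows $\nu$ and positive numbers $M,D$. Let $N$ be the value of (1.1) for these numbers.

In this section we assume that some unknown $j$ satisfies $D_j\le D$ and

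$$\langle\nabla f(y)-\nabla f(x),v\rangle\le M^{\frac1{1+\nu}}\langle\nabla f(y)-\nabla f(x),y-x\rangle^{\frac\nu{1+\nu}}\|v\|_j\tag{4.1}$$

for all $x,y\in Q$ and $v\in Q-Q$, with $0^0=1$. This is a form of cocoercivity [1]. The next lemma collects standard sufficient conditions.

**Lemma 3** *For $\nu\in\{0,1\}$, condition (4.1) holds with any $M\ge M_{j,\nu}$. For $0<\nu<1$, it holds if $f$ is convex on the whole of $E$ and its gradient has Hölder constant at most $M/4$ there.*

*Proof* For $\nu=0$ this follows from the definition.

Let $\nu=1$, and take $x,y$ in the relative interior of $Q$. Mollify $f$ within the affine hull of $Q$, and let $G$ be the average of the resulting Hessians over $[x,y]$. Then $0\le\langle Gv,v\rangle\le M\|v\|_j^2$, and so

$$\langle G(y-x),v\rangle^2\le M\langle G(y-x),y-x\rangle\|v\|_j^2.$$

Remove the mollification and extend to $Q$ by continuity.

In the remaining case, put $g=\nabla f(y)-\nabla f(x)$ and $\beta=\langle g,y-x\rangle$. At $x+v$, compare the linearization at $y$ with the Hölder upper bound at $x$. This gives $\langle g,v\rangle\le\beta+\frac M4\|v\|_j^{1+\nu}$ for all $v\in E$. Taking $\|v\|_j^{1+\nu}=4\beta/M$, or $v\to0$ if $\beta=0$, we obtain $\|g\|_{j,*}\le2(M/4)^{\frac1{1+\nu}}\beta^{\frac\nu{1+\nu}}$. □

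We now combine the setups by exponential weights [8]. For $\nu=0$, this is close to online model selection [4].

> **Stage $\mathcal S'(y,\Delta,n)$** (4.2)
>
> **Initialization.** Set $\tau=4/n$, $\kappa=\ln(2K)$, $J=\{1,\dots,K\}$, and $z_i=c_i$, $s_i=0$ for all $i$.
>
> **Repeat** $n$ times, stopping early if $J$ or $U(x,y)$ is empty:
>
> 1. Take probabilities $p_i\propto e^{-\kappa s_i/D}$ on $J$. Set $x=(1-\tau)y+\tau\sum_Jp_iz_i$.
> 2. For $i\in J$, replace $z_i$ by its projection onto $U(x,y)$ in setup $i$. Let $v_i$ be its displacement, and add $\frac12\|v_i\|_i^2$ to $s_i$. Set $y_+=(1-\tau)y+\tau\sum_Jp_iz_i$.
> 3. Remove $i$ from $J$ if $s_i>D$, or if (4.1) fails in setup $i$ for $x,y_+,v_i$.
> 4. If $\tilde f(y_+)\le\tilde f(y)-\frac12\tau\Delta$, set $y=y_+$.
>
> **Return** $y$.

**Theorem 3** *If some $j$ satisfies $D_j\le D$ and (4.1), then method (2.6) with stages (4.2) reaches an $\epsilon$-solution after $O\big(N+K\ln(2K)\,I^2\big)$ calls of the oracle.*

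*Proof* Consider a stage with initial residual at most $2\Delta$ and

$$n\ge\max\{4K(\kappa+1),\ 128N\sqrt{\epsilon/\Delta}\}.$$

Assume that its final residual exceeds $\Delta$. Then $j$ is never removed, by (2.4), and there are fewer than $n/2$ successes.

Put $r_i=\|v_i\|_i$. Call a step *exceptional* if it removes an index or has $\kappa r_i^2>2D$ for some $i$. Each index causes at most $\kappa+1$ such steps.

At any other failed step, put $\beta=\langle\nabla f(y_+)-\nabla f(x),y_+-x\rangle$ and $\bar r=\sum_Jp_ir_i$. Averaging (4.1) gives $\beta\le\tau\bar rM^{\frac1{1+\nu}}\beta^{\frac\nu{1+\nu}}$. Together with (2.3), this implies $\frac12\tau\Delta<\beta\le M(\tau\bar r)^{1+\nu}$. Hence

$$\sum_Jp_ir_i^2\ge\bar r^2>\eta^2,\qquad\eta=\big(\Delta/(2M\tau^\nu)\big)^{\frac1{1+\nu}}.$$

Since $e^{-a}\le1-a/2$ on $[0,1]$, such a step multiplies $W=\sum_Je^{-\kappa s_i/D}$ by at most $1-\kappa\eta^2/(4D)$. The quantity $W$ starts at $K$, never increases, and stays at least $e^{-\kappa}$. So there are at most $8D/\eta^2$ such steps.

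Thus $n/2<K(\kappa+1)+8D/\eta^2$, and $n<32D/\eta^2$. As in Lemma 1, this contradicts the choice of $n$. It remains to repeat the proof of Theorem 1. □

## 5 An example with weakly smooth objective

Lemma 3 leaves out the case where $0<\nu<1$ and the Hölder condition holds only on $Q$, as assumed in [11]. In this case the conclusion of Theorem 3 fails.

**Theorem 4** *Let $b\ge1$, $K\ge2b^{14}$ and $T\ge b^4$ be integers. There exist a polytope $Q\ni0$ and $K$ Euclidean setups, $d_j=\frac12\|\cdot\|_j^2$, with the following property. Consider any deterministic method that knows them, calls the oracle at fewer than $T$ points of $Q$, and returns $\hat x\in Q$. Then there are a convex function $f$ and an index $j$ such that*

$$f(\hat x)-f^*\ge T,\qquad f(0)-f^*\le5T,\qquad D_j\le32T^3,$$

$$M_{j,\nu}=O\big(b^{-\nu}+b^{-(1-\nu)/2}\big)\quad\text{for all }\nu\in[0,1].$$

The function will have a chain of sharp bends. They occur only where $Q$ is so thin that a short move in one setup can cross just a small part of a bend. Elsewhere a much smoother function covers them.

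*Proof* Put $h=b^4$ and $S=4T$.

*The set and the norms.* Take $K$ disjoint rooted trees with $(T+2)(h+1)$ levels, in which every inner node has $8KS$ children. The space $E$ has one coordinate per node. Let $Q$ be the convex hull of $0$ and the vectors $S\cdot\mathbf 1_\gamma$, where $\gamma$ is a path starting at a root. On $Q$, all coordinates lie in $[0,S]$, and the coordinate of a node is at least the sum over its children.

Denote by $x_{(i)}$ the block of tree $i$, and put

$$\|x\|_j^2=|x_{(j)}|^2+b^4K\sum_{i\ne j}|x_{(i)}|^2.$$

By the Cauchy–Schwarz inequality,

$$|x_{(j)}|\le\|x\|_j,\qquad\sum_{i\ne j}|x_{(i)}|\le b^{-2}\|x\|_j.\tag{5.1}$$

*The function.* In each tree $i$ we will choose a path from the root with marked positions $h<k_{i,1}<\dots<k_{i,T}$, followed by at least $h$ more nodes. Let $x_{i,k}$ be the coordinate of its $k$th node. Define

$$X_{i,t}=x_{i,k_{i,t}},\qquad P_{i,t}=\frac1h\sum_{r=1}^hx_{i,k_{i,t}-r},\qquad F_{i,t}=\frac1h\sum_{r=1}^hx_{i,k_{i,t}+r},$$

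and $P_t=\sum_iP_{i,t}$. On $Q$ we have

$$0\le F_{i,t}\le X_{i,t}\le P_{i,t}.\tag{5.2}$$

The *sharp pieces* are

$$\ell_t=P_t-3\sum_iX_{i,t}-2t,\qquad1\le t\le T.$$

The *coarse pieces* are the constant $-S$ and the functions

$$\varphi_{t,0}=\ell_t+P_t/h-9b,\qquad\varphi_{t,i}=\ell_t+b^2(P_{i,t}-F_{i,t})-18b\quad(1\le i\le K).$$

We regard all pieces as affine functions of

$$Z(x)=\big((\ell_t)_t,\ (P_t/h)_t,\ x\big),$$

reading $P_{i,t}-F_{i,t}$ from the last component. Their gradients in $Z$ have norm at most $\sqrt3$.

The maps $x_{(i)}\mapsto(X_{i,t})_t$ and $x_{(i)}\mapsto(P_{i,t})_t$ have norm at most one. Indeed, the first selects distinct coordinates, and the second is an average of such maps. So (5.1) gives

$$|Z(x')-Z(x)|\le12\|x'-x\|_j.\tag{5.3}$$

Let $C$ be the function $\Phi_b$ of Lemma 2 for the coarse pieces, evaluated at $Z(x)$. Put

$$A=\sigma_1(\ell_1,\dots,\ell_T),\qquad f=\sigma_b(A,C).$$

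Then $f$ is convex. Coarse pieces more than $6b$ below the largest one can be deleted from $C$.

*The resisting oracle.* We may assume that the method produces exactly $T$ points, the last being $\hat x$. Start each path with $h$ arbitrary nodes. At the $t$th point $x$, do the following.

1. Extend each path by a child whose coordinate at $x$ is at most $\frac1{8K}$, and mark its position $k_{i,t}$. The coordinates of its descendants obey the same bound.
2. Put $y_i=x_{i,k_{i,t}-h}$ and $Y=\sum_iy_i$. Call tree $i$ *heavy* if $b^2y_i>Y/h$, or if $b^2P_{i,s}(x)>P_s(x)/h$ for some $s\ge1$ with $t-h<s\le t$. Extend every heavy path by $h$ unmarked nodes.

At the end, add $h$ more nodes to every path.

We claim that $f$ near $x$ does not depend on later choices. All values in the proof of this claim are taken at $x$.

Let $s>t$. Coordinates do not increase along a path, so

$$P_{i,s}\le y_i,\qquad P_{i,s}\le P_{i,t}+(X_{i,t}-y_i)/h.$$

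Since $\sum_iX_{i,t}\le\frac18$, it follows that

$$\ell_s\le\ell_t-Y/h-\tfrac32.\tag{5.4}$$

Hence $A$ is already determined near $x$.

Next, $P_s/h\le Y/h$. If $i$ is not heavy, then $b^2P_{i,s}\le b^2y_i\le Y/h$. If $i$ is heavy, the window of $P_{i,s}$ consists of descendants of the $t$th marked node, so $b^2P_{i,s}\le1$. Therefore (5.4) implies

$$\varphi_{s,i}\le A-9b\qquad(s>t,\ 0\le i\le K).\tag{5.5}$$

The only other pieces that may be undetermined are $\varphi_{s,i}$ with $t-h<s\le t$ and tree $i$ not heavy. By the definition of heavy trees, they satisfy

$$\varphi_{s,i}\le\varphi_{s,0}-9b.\tag{5.6}$$

Let $\bar\varphi$ be the largest value of the coarse pieces outside these two families. Those pieces are determined, and they include $\varphi_{s,0}$ for $s\le t$.

If $\bar\varphi\ge A-2b$, the pieces bounded in (5.5) and (5.6) are at most $\bar\varphi-7b$, and they can be deleted. If $\bar\varphi<A-2b$, all coarse pieces are below $A-2b$, and $f=A$ near $x$. This proves the claim.

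*Residual and distance.* At each step, at most $(h+1)b^2h\le2b^2h^2$ trees are heavy. So the total number of nodes on the paths is at most

$$K(2h+T)+2b^2h^3T\le4KT.$$

Choose $j$ whose path $\gamma$ has at most $4T$ nodes, and put $x^*=S\cdot\mathbf 1_\gamma$.

At $x^*$ we have $\ell_t=-2S-2t$, and every nonconstant coarse piece is at most $-S-9b$. Hence $C(x^*)=-S$ and $A(x^*)<-S-b$, so $f(x^*)=-S$. Since $f\ge C\ge-S$ everywhere, $x^*$ is optimal, and $D_j\le\frac12S^2\cdot4T=32T^3$.

On the other hand, $f(\hat x)\ge\ell_T(\hat x)\ge-2T-1$ and $f(0)\le b/2$. This gives both bounds on the residuals.

*Smoothness.* Take $x,x'\in Q$ and put $r=\|x'-x\|_j$. As before, $\delta$ denotes increments. The gradient of $f$ with respect to $Z$ is

$$\mu\,(\lambda,0,0)+(1-\mu)\zeta,$$

where $\mu$ is the weight of $A$ in $f$, $\lambda$ is the vector of weights in $A$, and $\zeta$ is the gradient of $C$. These quantities are bounded. By (3.1) and (5.3),

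$$|\delta\lambda|=O(r),\qquad|\delta\mu|+|\delta\zeta|=O(r/b).$$

Using (5.3) again, we obtain

$$\|\delta\nabla f\|_{j,*}=O\Big(\min\big\{1,\ r/b+\min\{\mu(x),\mu(x')\}\,|\delta\lambda|\big\}\Big).\tag{5.7}$$

We improve the bound on $\delta\lambda$ when both $\mu(x)$ and $\mu(x')$ are positive. Let $\lambda_t(x)>0$. At $x$ we then have $A\ge C-b$ and $\ell_t\ge A-\frac32$. Hence

$$\varphi_{t,j}\le C+\tfrac32b\le\ell_t+4b,\qquad\text{that is,}\qquad P_{j,t}(x)-F_{j,t}(x)\le22/b.$$

The averages $P_{j,t}$ and $F_{j,t}$ change by at most $r/\sqrt h=r/b^2$. Since (5.2) holds at both points, $|\delta X_{j,t}|\le22/b+r/b^2$. By (5.1), the other trees contribute at most $4r/b^2$ to $|\delta\ell_t|$. Thus

$$|\delta\ell_t|\le66/b+8r/b^2.$$

By symmetry, the same holds if $\lambda_t(x')>0$. Now (3.1) gives

$$|\delta\lambda|^2\le\langle\delta\lambda,\delta\ell\rangle\le2\,(66/b+8r/b^2).$$

So for $r\le b$, the right-hand side of (5.7) is

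$$O\big(r/b+\min\{r,b^{-1/2}\}\big)=O\big(b^{-\nu}+b^{-(1-\nu)/2}\big)\,r^\nu.$$

For $r\ge b$, it is $O(1)=O(b^{-\nu})\,r^\nu$. □

Let us compare this result with Theorem 3. Given $K\ge2$, take $b=\lfloor(K/2)^{1/14}\rfloor$ and $\epsilon=T/2$. Let $M$ and $D$ be the bounds of Theorem 4. They do not depend on the method, so it may be told them. Then

$$N=O\big(T\,b^{-\min\{2\nu,1-\nu\}/(1+3\nu)}\big).$$

Therefore, on the class where $M_{j,\nu}\le M$ and $D_j\le D$ for some unknown $j$, every deterministic method with feasible test points needs

$$\Omega\big(K^{\omega(\nu)}N\big)\ \text{calls of the oracle},\qquad\omega(\nu)=\frac{\min\{2\nu,\,1-\nu\}}{14\,(1+3\nu)}.$$

For fixed $K$, the number $N$ can be arbitrarily large while $I\le4$. So no additive term depending on $K$ and $I$ can absorb this loss. Hence, on this class, the factor in front of $N$ can be bounded independently of $K$ exactly when $\nu\in\{0,1\}$.

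The exponent $\omega(\nu)$ is small, and the dimension of the example is at least exponential in $T$. For $0<\nu<1$, Theorems 1 and 4 place the true exponent between $\omega(\nu)$ and $1/q(\nu)$. We leave its value open, as well as the extension of both lower bounds to randomized methods.
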